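# Sharp bounds on the design sensitivity lost and gained by tilting

Claude

*Autonomous unpublished manuscript*

## Abstract

Tilting and the conventional separable algorithm are two ways to conduct a sensitivity analysis with multiple matched controls, and neither is uniformly better. We determine how far apart their design sensitivities can be for the difference in means, assuming $J\ge2$ controls per set, a positive additive effect of any size, and iid errors with finite variance. For symmetric unimodal errors, tilting retains at least a fraction $(J+1)/(2J)$ of the conventional design sensitivity. This constant is best possible for every $J$, even among mixtures of two centered Gaussians. Under symmetry alone, the worst ratio of conventional to tilted design sensitivity is asymptotic to $\sqrt{J/(8\pi)}$, and without symmetry it is exactly $J$. Gains can be far larger. For fixed $J$, the tilted design sensitivity can grow as the $J$th power of the conventional one, or as the power $(J+1)/2$ under symmetry, and no faster.

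## 1 Introduction

Matching makes treated and control individuals comparable on what was measured, but leaves open that they differ on what was not. The model of Rosenbaum (1987) allows the odds of treatment within a matched set to differ by a factor $\Gamma$, and a sensitivity analysis reports how large $\Gamma$ must be to explain away an apparent effect. When the effect is real and there is no hidden bias, this value converges in large samples to the *design sensitivity* (Rosenbaum, 2004). A method with a smaller design sensitivity reports less robustness however many matched sets are collected.

With several controls per set, the conventional analysis uses the separable algorithm of Gastwirth et al. (2000). Its design sensitivity generally has no closed form and has been studied numerically (Rosenbaum, 2013). Building on a statistic from Fogarty (2023), Fogarty (2025) proposed a *tilted* analysis, for which both the worst-case confounder and the design sensitivity are explicit. The two analyses agree for pairs but not for larger sets.

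The existing analytic results on which analysis is better are local. Theorem 4 of Fogarty (2025) concerns effects below an unspecified threshold that depends on the error law. In that regime tilting wins for the difference in means with Gaussian errors, and for inner-trimmed $m$-statistics with symmetric errors under regularity conditions. The same paper notes that mixtures of centered Gaussians can reverse the ordering for the difference in means, and it treats larger effects by simulation. Adaptive tests attain at least the larger of two design sensitivities (Cohen et al., 2020; Heng et al., 2021), and Lin et al. (2026) raise design sensitivity by changing the sensitivity model. To our knowledge, none of this work bounds how much tilting can lose or gain.

This paper gives such bounds for the difference in means with iid errors, uniformly over effect sizes. The main result, in §3.2, is that for symmetric unimodal errors the conventional design sensitivity is at most $2J/(J+1)$ times the tilted one, and that no smaller constant is valid. Elsewhere in §3 we show that this protection is lost if one drops symmetry or unimodality, or uses an inner-trimmed statistic. In §4 we find the largest possible order of the gain.

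## 2 Background and review

### 2.1 The conventional and tilted analyses

Each matched set has $n=J+1$ individuals, with $J\ge2$. We suppress the index for the set and label the treated individual 1. Individual $j$ has a score $q_j$, and the set contributes $q_1$ to the test statistic. Under the sharp null of no effect, the sensitivity model makes the treatment probabilities proportional to unknown weights $w_j\in[1,\Gamma]$. The worst-case expectation is

$$
\mu_\Gamma(q)=\max_{w\in[1,\Gamma]^n}\frac{\sum_jw_jq_j}{\sum_jw_j}
=\max_{1\le r\le J}\frac{\sum_jq_j+(\Gamma-1)\sum_{j\le r}q_{(j)}}{n+(\Gamma-1)r},\tag{1}
$$

where $q_{(1)}\ge\dots\ge q_{(n)}$ (Rosenbaum and Krieger, 1990; Gastwirth et al., 2000).

The conventional analysis sums $q_1-\mu_\Gamma(q)$ over the sets. The tilted analysis sums a positive multiple of $(q_1-\bar q)_+-\Gamma(q_1-\bar q)_-$, where $\bar q$ is the mean score in the set and $x_\pm=\max(\pm x,0)$.

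### 2.2 Design sensitivity under an additive effect

We use the generative model of Fogarty (2025, §4.1). Sets are independent and there is no hidden bias. Apart from a set effect that cancels, the responses are

$$
Y_1=\tau+\epsilon_1,\qquad Y_j=\epsilon_j\quad(j=2,\dots,n),
$$

where $\tau>0$ and the errors are iid with mean zero and finite variance. The error law is the same in every set. By §4.2 of that paper, the design sensitivities satisfy

$$
E\,\mu_{\tilde\Gamma_{conv}}(q)=E\,q_1,\qquad
\tilde\Gamma_{tilt}=\frac{E(q_1-\bar q)_+}{E(q_1-\bar q)_-}.\tag{2}
$$

Except in §3.4 we use the difference in means, which is equivalent to taking $q_j=Y_j$. With $\bar\epsilon=J^{-1}\sum_{j\ge2}\epsilon_j$ denoting the mean control error, (2) becomes

$$
E\,\mu_{\tilde\Gamma_{conv}}(Y)=\tau,\qquad
\tilde\Gamma_{tilt}=1+\frac{\tau}{L},\qquad L=E(\bar\epsilon-\epsilon_1-\tau)_+.\tag{3}
$$

The function $E\mu_\Gamma(Y)$ is continuous and strictly increasing in $\Gamma$, from $\tau/n$ to $E\max_jY_j$. Both design sensitivities are therefore finite if $\text{pr}(\epsilon_2-\epsilon_1>\tau)>0$, and both are infinite otherwise. We consider only the finite case.

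A law is *symmetric unimodal* if it is a mixture of uniform laws on intervals $[-s,s]$, $s\ge0$. This includes the Gaussian, logistic, Laplace and $t$ laws and their scale mixtures. By Wintner's theorem the class is closed under convolution; see Dharmadhikari and Joag-Dev (1988, Chapter 1).

## 3 The worst-case loss from tilting

For a class $\mathcal C$ of error laws, let $\rho_J(\mathcal C)$ be the supremum of $\tilde\Gamma_{conv}/\tilde\Gamma_{tilt}$ over laws in $\mathcal C$ and effects $\tau>0$. All proofs are in the appendix.

### 3.1 Arbitrary errors

We begin by replacing the implicit equation in (3) with an explicit bound.

**Lemma 1.** *Let $\Lambda=\sum_{j=1}^n(EY_{(j)}-\tau)_+$. Then $\tilde\Gamma_{conv}\le1+J\tau/\Lambda$.*

The first term of $\Lambda$ is enough to determine the worst case over all error laws.

**Proposition 1.** *In the model of §2.2, the difference in means satisfies $\tilde\Gamma_{conv}-1\le J(\tilde\Gamma_{tilt}-1)$. Moreover, $\rho_J(\text{all laws})=J$.*

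The supremum is approached by left-skewed two-point laws. This agrees with the finding of Fogarty (2025) that left skewness favors the conventional analysis.

### 3.2 Symmetric unimodal errors

For symmetric unimodal errors, the factor $J$ falls below two.

**Theorem 1.** *In the model of §2.2, suppose the errors are symmetric unimodal. For every $J\ge2$ and $\tau>0$, the difference in means satisfies*

$$
\tilde\Gamma_{tilt}\ \ge\ \frac{J+1}{2J}\,\tilde\Gamma_{conv}.
$$

*Conversely, for every $J\ge 2$ and $\Gamma>1$ there is a sequence of mixtures of two centered Gaussians along which*

$$
\tilde\Gamma_{conv}\to\Gamma,\qquad
\tilde\Gamma_{tilt}\to1+\frac{(J+1)(\Gamma^2-1)}{2(J\Gamma+1)}.\tag{4}
$$

*Hence $\rho_J(\text{symmetric unimodal})=2J/(J+1)$.*

Within this class, tilting gives up at most a quarter of the conventional design sensitivity with two controls and a third with three. It never gives up half. The loss can be appreciable at moderate $\Gamma$: for $J=5$ and $\Gamma=5$, the tilted limit in (4) is $3.77$.

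*Remark 1.* The constant comes from rare gross errors. Suppose the positive and negative parts of such errors each have a small mean $\lambda$, and that the other errors are negligible. A low treated response adds $\lambda$ to $L$, and high responses among the $J$ controls add $\lambda/J$ each. Thus $\tilde\Gamma_{tilt}\approx\tau/(2\lambda)$. For large $\Gamma$ the conventional analysis compares the treated response with the largest in the set, so all $J+1$ sources count equally and $\tilde\Gamma_{conv}\approx J\tau/\{(J+1)\lambda\}$.

The work lies in showing that nothing is worse. The proof represents $L$ as an integral by clipping the control errors at a level $t$ and letting $t$ increase. It bounds $\Lambda$ through expected order statistics, and reduces the comparison to an inequality in one variable.

### 3.3 Symmetric errors without unimodality

Symmetry alone gives a weaker guarantee, with a different order of growth in $J$.

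**Theorem 2.** *In the model of §2.2, consider the difference in means with errors symmetric about zero.*

*(i) For every $J\ge2$ and $\tau>0$,*

$$
\tilde\Gamma_{conv}-1\le\frac{J}{2-2^{1-J}}\,(\tilde\Gamma_{tilt}-1).
$$

*(ii) As $J\to\infty$, $\rho_J(\text{symmetric})\sim\sqrt{J/(8\pi)}$.*

Part (i) and (4) give $\rho_2(\text{symmetric})=4/3$, so unimodality is not needed with two controls.

The rate in (ii) is attained by errors equal to $\pm\tau$. Half of the treated responses then lie exactly at the center of the control distribution. Noise of order $J^{-1/2}$ in the control mean produces negative differences, which tilting multiplies by $\Gamma$. This holds $\tilde\Gamma_{tilt}$ to order $\sqrt J$, while $\tilde\Gamma_{conv}$ has order $J$.

### 3.4 Illustration: inner trimming

Consider the $m$-statistic with scores

$$
q_j=\frac1J\sum_{\ell=1}^n\psi(Y_j-Y_\ell),\qquad
\psi(y)=\text{sgn}(y)\{\min(|y|,3)-1\}_+.\tag{5}
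$$

For errors uniform on $[-1,1]$, Theorem 4(ii) of Fogarty (2025) shows that tilting is superior for each $J$ once $\tau$ is small enough. At a larger effect the ordering reverses, by a factor unbounded in $J$.

**Proposition 2.** *For the scores (5), errors uniform on $[-1,1]$ and $\tau=0.9$, we have $\tilde\Gamma_{tilt}\le19^3$ and $\tilde\Gamma_{conv}\ge J/60$ for every $J\ge2$.*

These two bounds separate only for very large $J$. Their role is to show that Theorem 1 does not extend to all $m$-statistics with any constant free of $J$, even for log-concave errors.

## 4 The best-case gain from tilting

We return to the difference in means. For fixed $J$ the loss from tilting is at most a constant factor, but the gain is not. Let $\tilde\Gamma_{pair}=1+\tau/E(\epsilon_2-\epsilon_1-\tau)_+$ be the design sensitivity with one control.

**Theorem 3.** *In the model of §2.2, fix $J\ge2$ and use the difference in means.*

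*(i) $\tilde\Gamma_{pair}/J\le\tilde\Gamma_{conv}\le J\,\tilde\Gamma_{pair}$.*

*(ii) There is a constant $C_J$, depending only on $J$, such that $\tilde\Gamma_{tilt}\le C_J\tilde\Gamma_{conv}^{\,J}$ for all error laws, and $\tilde\Gamma_{tilt}\le C_J\tilde\Gamma_{conv}^{\,(J+1)/2}$ for symmetric laws.*

*(iii) Neither exponent can be lowered. The second cannot be lowered even for symmetric unimodal laws.*

Thus using $J$ controls in place of one can multiply the conventional design sensitivity by at most $J$. Up to constants, it can raise the tilted design sensitivity to the power $J$.

## 5 Discussion

For the difference in means with iid symmetric unimodal errors, the risks of the two analyses are unequal. Choosing tilting costs less than a factor of two in design sensitivity at any effect size. Choosing the conventional analysis can cost an unbounded factor, even with two controls. With skewed or multimodal errors and many controls, tilting too can lose a great deal, which supports the adaptive combination in Fogarty (2025, §5).

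Theorem 1 does require a common error law across sets. If a few sets are much noisier than the rest, the ratio can grow linearly in $J$; see §A.5.

The extremal mixtures in Theorem 1 are not log-concave. We have not settled the question of Fogarty (2025) about whether tilting wins at small effects for every symmetric log-concave law. For that class, Theorem 1 bounds the size of any failure at every effect size.

# Appendix

## A Proofs and examples

This section proves every result except Theorem 1, which has its own section. Rescaling lets us take $\tau=1$ everywhere except in §A.3. Write

$$
G(t)=\text{pr}(\epsilon_1>t),\qquad \phi(u)=1-(1-u)^J,\qquad H=E(\epsilon_1-1)_+,
$$

$$
K=E(\epsilon_2-\epsilon_1-1)_+,\qquad K^*=E\Big(\max_{j\ge2}\epsilon_j-\epsilon_1-1\Big)_+=EY_{(1)}-1.
$$

Jensen's inequality gives $L\le K$, and clearly $K\le K^*\le\Lambda$. For symmetric errors, Jensen's inequality also gives $H\le L$.

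For independent $X$ and $X'$, we have $E(X-X')_+=\int\text{pr}(X>t)\,\text{pr}(X'<t)\,dt$. Apply this to $K^*$ and split the range at 0 and 1. For symmetric errors, writing $u=G(1+s)$ and $v=G(s)$,

$$
K^*=K_0+\int_0^\infty\{\phi(u)(1-v)+u(1-v^J)\}\,ds,\qquad
K_0=\int_0^1G(t)\,\phi\{G(1-t)\}\,dt.\tag{6}
$$

Setting $J=1$ in (6) gives $K$.

### A.1 Proofs of Lemma 1 and Proposition 1

Put $\Gamma=\tilde\Gamma_{conv}$ and $S_r=\sum_{j\le r}Y_{(j)}$. For each $r\le n$, (1) and (3) give

$$
1\ge\frac{1+(\Gamma-1)ES_r}{n+(\Gamma-1)r},
$$

that is, $(\Gamma-1)(ES_r-r)\le J$. Maximizing over $r$ proves Lemma 1. The inequality in Proposition 1 follows because $\Lambda\ge L$.

For sharpness, let $\epsilon_j=2p-2B_j$ with $B_j\sim\text{Bernoulli}(p)$, and let $p\to0$. Then $L=p+O(p^2)$. At $\Gamma=c/p$, the value of $\mu_\Gamma(Y)-Y_1$ is:

- $-J/(\Gamma+J)$ if every $B_j$ is zero;
- $1-O(p)$ if only $B_1$ is nonzero;
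- $O(p)$ if only one control has $B_j=1$ and $B_1=0$.

The other configurations have probability $O(p^2)$. Hence $E\mu_\Gamma(Y)-1=p(1-J/c)+O(p^2)$. It follows that $p\tilde\Gamma_{conv}\to J$, while $p\tilde\Gamma_{tilt}\to1$. ∎

### A.2 Proof of Theorem 2

**Part (i).** Let $c=2-2^{1-J}$. For $0\le u\le v\le1/2$ we have $\phi(u)=u\sum_{i=0}^{J-1}(1-u)^i\ge cu$, and

$$
\phi(u)(1-v)+u(1-v^J)\ge u(1-v)\sum_{i=0}^{J-1}\{(1-v)^i+v^i\}\ge2c\,u(1-v).
$$

By (6), $K^*\ge cK\ge cL$. Now apply Lemma 1.

**Part (ii), lower bound.** Let the errors be $\pm1$ with equal probability. Then $L=\frac12E\bar\epsilon_+\sim(8\pi J)^{-1/2}$.

Fix $g\in(0,1)$, set $\Gamma=1+gn$, and let $\bar Y=n^{-1}\sum_jY_j$. Then

$$
\mu_\Gamma(Y)-1=\max_r\frac{\bar Y-1+g(S_r-r)}{1+gr},\qquad S_r-r\le1.
$$

When $\bar Y\le(1-g)/2$, this is at most $-(1-g)/\{2(1+gn)\}$. The complementary event has exponentially small probability, and $\mu_\Gamma(Y)\le2$ always. So $E\mu_\Gamma(Y)<1$ and $\tilde\Gamma_{conv}>gn$ for large $J$. Letting $g\uparrow1$ gives the lower bound.

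**Part (ii), upper bound.** Put $\Gamma=\tilde\Gamma_{conv}$. We may assume $\Gamma\ge4$, and it suffices to bound $\Gamma L$. All $o(1)$ terms below are uniform over symmetric laws. Lemma 1 gives $\Gamma K_0\le4J/3$.

We first bound $H$. In (1), give weight $\Gamma$ to the treated individual and to controls with $\epsilon_j>1$, and weight 1 to the rest. These weights do not depend on $\epsilon_1$. With $N=\sum_{j\ge3}w_j$, we get

$$
0=E\mu_\Gamma(Y)-1\ge J\Big\{\Gamma H\,E\frac1{2\Gamma+N}-(1+H)\,E\frac1{\Gamma+1+N}\Big\}.
$$

Thus $\Gamma H\le2(1+H)$, so $H\le1$ and $\Gamma H\le4$.

Let $X_j$ be $\epsilon_j$ clipped to $[-1,1]$, and let $\bar X$ be the mean of the clipped control errors. Since $\epsilon_j\le X_j+(\epsilon_j-1)_+$, symmetry gives

$$
L\le2H+E(X_1+\bar X-1)_+=2H+\int_0^1\text{pr}(\bar X>s)\,G(1-s)\,ds.
$$

Conditioning on the $|X_j|$ and using Hoeffding's inequality,

$$
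\text{pr}(\bar X>s)\le e^{-Js^2/2}\,\text{pr}\Big(\max_{j\ge2}|X_j|>s\Big)\le2e^{-Js^2/2}\phi\{G(s)\}.
$$

Let $\eta=J^{-1/3}$. The range $s>\eta$ contributes at most $2e^{-J\eta^2/2}K_0$ to the integral. Therefore

$$
\Gamma L\le8+o(1)+\Gamma B,\qquad B=\int_0^\eta\text{pr}(\bar X>s)\,G(1-s)\,ds.
$$

Set $\delta=10^{-3}$ and $a=G(1-\eta)$, and take $J\ge1/\delta$.

*Case $a\ge\delta$.* By convexity, $E\bar X_+$ is largest when every $|X_j|=1$. Hence $B\le\frac12E\bar X_+\le\{1+o(1)\}(8\pi J)^{-1/2}$. It remains to show that $g=(\Gamma-1)/n\le1+o(1)$, so suppose $g\ge1$.

Let $r=\lceil\sqrt J\rceil$ and let $M_r$ be the $r$th largest control error. For $t\le1-\eta$ we have $\delta\le G(t)\le1/2$. Symmetry and Chebyshev's inequality give

$$
EM_r=\int_0^\infty\text{pr}\big[r\le\text{Bin}\{J,G(t)\}\le J-r\big]\,dt\ge1-o(1).
$$

In (1), give weight $\Gamma$ to the treated individual alone if $\epsilon_1>1-\eta$, and to the top $r$ controls otherwise. Since $E(\bar Y\mid\epsilon_1)=Y_1/n$ and $E(Y_1)_-=H\le1$,

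$$
1\ge a\,\frac{g(2-\eta)}{1+g}+(1-a)\frac{gr}{1+gr}EM_r-\frac1n.
$$

So $2g/(1+g)\le1+o(1)$, as required.

*Case $a<\delta$.* Write $\bar X=\int_0^1\xi_t\,dt$, where $\xi_t=J^{-1}\sum_{j\ge2}\text{sgn}(\epsilon_j)1\{|\epsilon_j|>t\}\le1$. Let $\zeta(u)=\min(u,\sqrt{u/J})$. Then $E(\xi_t)_+\le\zeta\{G(t)\}$, so for $0\le s\le1$,

$$
\int_s^1\text{pr}(\bar X>t)\,dt=E(\bar X-s)_+\le\int_s^1\zeta\{G(t)\}\,dt.
$$

The function $\gamma(s)=G\{1-\min(s,\eta)\}$ is nonnegative and nondecreasing. Consequently $B\le\int_0^1\zeta\{G(s)\}\gamma(s)\,ds$.

Now use $\gamma(s)\le\min\{\delta,G(1-s)\}$ and $\phi(u)\ge\frac12\min(1,Ju)$.

- Where $G(s)\le\delta$, we have $\zeta\{G(s)\}\le2\sqrt{\delta/J}\,\phi\{G(s)\}$.
- Where $G(s)>\delta$, we have $\zeta\{G(s)\}\le G(s)/\sqrt{J\delta}$ and $\gamma(s)\le2\delta\,\phi\{G(1-s)\}$.

Each region contributes at most $2\sqrt{\delta/J}\,K_0$. Hence $\Gamma B\le\frac{16}3\sqrt{\delta J}<\sqrt{J/(8\pi)}$. ∎

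### A.3 Proof of Proposition 2

Here $\bar q=0$, and $E\psi(x-\epsilon_2)=x|x|/4$ for $|x|\le2$. Since $Y_1$ is uniform on $[-0.1,1.9]$, we have $Eq_1=(1.9^3-0.1^3)/24>0.285$. Conditioning on $Y_1$ and using Jensen's inequality gives $E(q_1)_-\ge0.1^3/24$. By (2), $\tilde\Gamma_{tilt}\le19^3$.

Every control score is at most $A=J^{-1}\sum_{\ell=1}^n\psi(1-Y_\ell)$. This variable is nonnegative, and $EA\le1/4+0.1/J$. Also $q_1\le2$, and its normalized weight in (1) is at most $\Gamma/J$. Hence $E\mu_\Gamma(q)\le1/4+2.1\,\Gamma/J$. By (2), $\tilde\Gamma_{conv}\ge0.035J/2.1=J/60$. ∎

### A.4 Proof of Theorem 3

**Part (i).** The upper bound follows from Lemma 1 and $\Lambda\ge K$.

For the lower bound, each normalized weight in (1) lies between $1/(J\Gamma+1)$ and $\Gamma/(\Gamma+J)$. Fogarty (2023, §5.3) uses the same bounds to test weak nulls. Applying them to the positive and negative parts of $Y_j-Y_1$ at $\Gamma=\tilde\Gamma_{conv}$,

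$$
0=E\{\mu_\Gamma(Y)-Y_1\}\le J\Big\{\frac{\Gamma K}{\Gamma+J}-\frac{1+K}{J\Gamma+1}\Big\}.
$$

Thus $\tilde\Gamma_{pair}=1+1/K\le\Gamma(J\Gamma+1)/(\Gamma+J)\le J\Gamma$.

**Part (ii).** If $L\ge1$ then $\tilde\Gamma_{tilt}\le2$, so assume $L<1$. Put $F_1(t)=\text{pr}(Y_1<t)$, so that $K=\int GF_1$. Replacing $\bar\epsilon$ by the smallest control error gives $L\ge\int G^JF_1$.

By Jensen's inequality, the range $t<0$ contributes at most $E(Y_1)_-\le L$ to $K$, and the range $t>J$ at most $E(\epsilon_2-J)_+\le JL$. By Hölder's inequality, $[0,J]$ contributes at most $JL^{1/J}$. Hence $K\le(2J+1)L^{1/J}$.

For symmetric errors, average the integrand at $t$ and $1-t$. The arithmetic–geometric mean inequality and Jensen's inequality give

$$
L\ge\int_0^1G(t)^JG(1-t)\,dt\ge\Big\{\int_0^1G(t)G(1-t)\,dt\Big\}^{n/2}.
$$

By (6) with $J=1$, $K\le2H+L^{2/n}\le3L^{2/n}$. Both claims now follow from (3) and part (i).

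**Part (iii).** Let $p\to0$. By part (i), $\tilde\Gamma_{conv}$ has order $1/K$ in both examples below.

First take $\epsilon_j=c(B_j-p)$ with $B_j\sim\text{Bernoulli}(p)$ and $c=J/(J-1)$. Then $K=(c-1)p(1-p)$ and $L=(c-1)p^J(1-p)$. This attains the exponent $J$.

Next let $\epsilon_j$ be uniform on $[-c,c]$ with probability $p$ and zero otherwise, with $c=J/(2J-1)$. The event $\epsilon_2-\epsilon_1>1$ requires both errors to be nonzero, and $\bar\epsilon-\epsilon_1>1$ requires all $n$ to be nonzero. So $K$ and $L$ are positive constant multiples of $p^2$ and $p^n$. This attains the exponent $n/2$. ∎

### A.5 An example with unequal error laws across sets

Fix $\lambda\in(0,1)$. With probability $p$ let a set have iid errors uniform on $[-\lambda/p,\lambda/p]$, and otherwise let all its errors be zero. As $p\to0$,

$$
\liminf L\ge\lambda/4,\qquad \limsup E\mu_\Gamma(Y)\le\frac{\Gamma}{\Gamma+J}+\lambda.
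$$

Hence $\liminf\tilde\Gamma_{conv}/\tilde\Gamma_{tilt}\ge J(1-\lambda)/(4+\lambda)$, which is close to $J/4$ for small $\lambda$.

## B Theorem 1

### B.1 The extremal mixtures

Fix $\lambda>0$, take errors from $(1-p)N(0,p^2)+pN(0,2\pi\lambda^2/p^2)$, and let $p\to0$. A draw from the wide component has positive and negative parts with mean $\lambda/p$. Sets with two or more such draws contribute $O(p)$ to the expectations below.

The map $\mu_\Gamma$ is positively homogeneous and 1-Lipschitz in the maximum norm. At a coordinate vector $e_j$, it satisfies $\mu_\Gamma(e_j)=\Gamma/(\Gamma+J)$ and $\mu_\Gamma(-e_j)=-1/(J\Gamma+1)$. Summing over sets with zero or one wide draw,

$$
L\to\lambda+J\cdot\frac\lambda J=2\lambda,\qquad
E\mu_\Gamma(Y)\to\frac\Gamma{\Gamma+J}+n\lambda\Big(\frac\Gamma{\Gamma+J}-\frac1{J\Gamma+1}\Big).
$$

The second limit is strictly increasing in $\Gamma$, and equals 1 when $1/\lambda=n(\Gamma^2-1)/(J\Gamma+1)$. This proves (4). The ratio of the two limits in (4) tends to $2J/n$ as $\Gamma\to\infty$.

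### B.2 Two integral bounds

We turn to the lower bound on $\tilde\Gamma_{tilt}$. For $J=2$ it follows from Theorem 2(i), so assume $J\ge3$.

Adding independent $N(0,\sigma^2)$ noise to the errors preserves symmetric unimodality. By the Lipschitz property and the strict monotonicity of $E\mu_\Gamma(Y)$, both design sensitivities converge to their original values as $\sigma\to0$. We may therefore assume a positive, continuous, even density $f$ that is nonincreasing on $[0,\infty)$. Then $G$ is convex on $[0,\infty)$.

By Lemma 1 and (3), it suffices to prove $1+J/\Lambda\le(2J/n)(1+1/L)$, which is equivalent to

$$
nL\le2\Lambda+\frac{J-1}J\,\Lambda L.\tag{7}
$$

**Lemma 2.** *We have $L=H+J^{-1}\int_0^\infty G(t)\beta(t)\,dt$ for a nonnegative function $\beta$ satisfying*

*(a) $\beta(t)\le J\{1-2G(t)\}$;*

*(b) $\beta(t)\le t\{1-2G(1)\}$;*

*(c) $\beta(t)\le2\{G(1-t)-G(1)\}$ for $t\le1$.*

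*Proof.* Let $c_t$ denote clipping to $[-t,t]$. Put $Z_t=J^{-1}\sum_{j\ge2}c_t(\epsilon_j)$ and $Z'_t=J^{-1}\sum_{j\ge3}c_t(\epsilon_j)$. By symmetry, $E(\epsilon_1+Z_t-1)_+$ runs from $H$ at $t=0$ to $L$ at $t=\infty$.

Almost everywhere, $dZ_t/dt=J^{-1}\sum_{j\ge2}\text{sgn}(\epsilon_j)1\{|\epsilon_j|>t\}$. Fubini's theorem and exchangeability then give

$$
L-H=\int_0^\infty G(t)\,E\{G(1-Z'_t-t/J)-G(1-Z'_t+t/J)\}\,dt.
$$

This is the stated identity, with

$$
\beta(t)=J\,\text{pr}(|\epsilon_1+Z'_t-1|\le t/J)=2t\,Ef(1-V_t),\qquad V_t=Z'_t+tU/J,
$$

where $U$ is an independent uniform variable on $[-1,1]$.

Although clipping destroys unimodality, $V_t$ is symmetric unimodal. To see this, condition on which errors are clipped. If $k$ of them are, their sum plus $tU$ has a step density with heights proportional to $\binom k0,\dots,\binom kk$. This density is symmetric unimodal. So is the conditional law of each unclipped error, and Wintner's theorem applies. Mixing over the conditioning preserves the property. Note also that $|V_t|\le t$.

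Among intervals of a given length, the centered one has the largest probability under $f$. Hence $\beta(t)\le J\,\text{pr}(|\epsilon_1|\le t/J)$, which implies (a).

Next, $Ef(1-V_t)$ is the value at 1 of the continuous symmetric unimodal density of $\epsilon_1+V_t$. It is therefore at most $\frac12\text{pr}(|\epsilon_1+V_t|\le1)\le\frac12\text{pr}(|\epsilon_1|\le1)$. This gives (b).

Finally, $V_t$ is a mixture of variables $sU$ with $0<s\le t$. For $t\le1$, monotonicity of $f$ gives

$$
Ef(1-sU)\le\frac1s\int_{1-s}^1f\le\frac1t\int_{1-t}^1f,
$$

which proves (c). ∎

Put $m=J+2$ and $\omega_k(u)=1-(1-u)^k-u^k$. For $k\ge2$, $\omega_k$ is concave and increasing on $[0,1/2]$.

**Lemma 3.**

$$
\Lambda\ge\int_1^\infty\big[\omega_n\{G(t)\}+(\lfloor mG(t)\rfloor-1)_+\big]\,dt
+\int_0^1G(t)\big[\omega_J\{G(1-t)\}-\omega_J\{G(1+t)\}\big]\,dt.
$$

*Proof.* Ali and Chan (1965) show that, for a continuous symmetric unimodal law, the $j$th largest of $n$ iid draws has expectation at least $G^{-1}\{j/(n+1)\}$ whenever $j\le(n+1)/2$. Since $Y_j\ge\epsilon_j$ for every $j$,

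$$
\sum_{j\ge2}(EY_{(j)}-1)_+\ge\sum_{2\le j\le m/2}\{G^{-1}(j/m)-1\}_+=\int_1^\infty(\lfloor mG(t)\rfloor-1)_+\,dt.
$$

The remaining term of $\Lambda$ is $K^*$. Use (6), again with $u=G(1+s)$ and $v=G(s)$, and the identity $\omega_n(u)=\phi(u)(1-u)+u(1-u^J)$. This gives

$$
K^*-\int_1^\infty\omega_n\{G(t)\}\,dt=K_0-\int_0^\infty\phi(u)(v-u)\,ds-\int_0^\infty u(v^J-u^J)\,ds.
$$

Because $\int_0^\infty u\phi(u)\,ds=\int_1^\infty v\phi(v)\,ds$, the first subtracted integral equals

$$
\int_0^1G(t)\phi\{G(1+t)\}\,dt-\int_1^\infty v\{\phi(v)-\phi(u)\}\,ds.
$$

In the second subtracted integral, the range $s\ge1$ contributes at most $\int_1^\infty v(v^J-u^J)\,ds$. The range $s\le1$ contributes at most

$$
G(1)\int_0^1\{G(1-t)^J-G(1+t)^J\}\,dt\le\int_0^1G(t)\{G(1-t)^J-G(1+t)^J\}\,dt.
$$

The terms over $[0,1]$ combine to give the last integral in the lemma. Those over $[1,\infty)$ combine to give $\int_1^\infty v\{\omega_J(v)-\omega_J(u)\}\,ds\ge0$. ∎

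### B.3 Reduction to one variable

For $0\le u<1/2$ define

$$
\kappa(u)=\frac{\omega_J(1/2)-\omega_J(u)}{1/2-u},\qquad C(u)=\frac18\Big\{\frac nJ-\kappa(u)\Big\}_+,
$$

$$
b(u)=\frac nJ(1-2u)-\frac{2(J-1)}J\,\omega_n(u),\qquad D(u)=(J-1)\,u\,b(u)_+,
$$

$$
P(u)=2\omega_n(u)-nu-\frac nJu(1-2u),
$$

$$
R(u)=P(u)+2(\lfloor mu\rfloor-1)_+-C(u)-D(u).
$$

We claim that

$$
2\Lambda+\frac{J-1}J\Lambda L-nL\ \ge\ \int_1^\infty R\{G(t)\}\,dt.\tag{8}
$$

*The range $t<1$.* Let $d=G(1-t)-G(1)$ and $u=G(1+t)$. Concavity of $\omega_J$ gives $\omega_J\{G(1-t)\}-\omega_J(u)\ge\kappa(u)d$. Convexity of $G$ gives $G(t)+d\le1/2$, so $2G(t)d\le1/8$. By Lemma 2(c),

$$
\frac nJG(t)\beta(t)-2G(t)\big[\omega_J\{G(1-t)\}-\omega_J(u)\big]\le2G(t)d\Big\{\frac nJ-\kappa(u)\Big\}\le C(u).\tag{9}
$$

The integral of the right side over $0<t<1$ is at most $\int_1^\infty C\{G(t)\}\,dt$.

*The range $t>1$.* Let $z(t)=\min\{(J-1)G(t),H/2\}$, and let $T$ be the first $t\ge1$ at which $(J-1)G(t)\le H/2$. Since $G$ is decreasing and $\int_1^\infty G=H$,

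$$
\int_1^T(t-1)G(t)\,dt\le\frac{T-1}2\int_1^TG(t)\,dt\le\int_1^Tz(t)\,dt.
$$

Apply Lemma 2(b) and this inequality on $[1,T]$, and then use $1-2G(1)\le1-2G(t)$. Apply Lemma 2(a) beyond $T$. Together these give

$$
\int_1^\infty G\beta\,dt\le\int_1^\infty(1-2G)(G+z)\,dt.\tag{10}
$$

Also $L\ge H\ge2z$, so Lemma 3 gives

$$
\Lambda L\ge\int_1^\infty2z\,\omega_n(G)\,dt.\tag{11}
$$

Insert Lemmas 2 and 3 and (9)–(11) into the left side of (8). The terms containing $z$ total $-z\,b(G)$, which is at least $-D(G)$. This proves (8).

**Lemma 4.** *For $J\ge3$ and $0\le x<1/2$, $\int_0^xR(u)\,du\ge0$.*

This lemma finishes the argument. Substituting $u=G(t)$, the right side of (8) is

$$
\int_0^{G(1)}\frac{R(u)}{f\{G^{-1}(u)\}}\,du.
$$

It converges absolutely because $R(u)=O(u)$. The weight $1/f\{G^{-1}(u)\}$ is positive and nonincreasing, so it is a mixture of indicators of intervals $[0,x]$. By Lemma 4 the integral is nonnegative. This proves (7), and hence Theorem 1.

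### B.4 Proof of Lemma 4

**Step 1: bounds on $C$.** We show that

$$
C(u)\le\frac{mu}{15},\qquad C(u)\le\frac{J+5}{4J+2}(J-1)^2u^2.\tag{12}
$$

For $J=3$, $\kappa(u)=3/2-3u$. So $8C(u)=(3u-1/6)_+$, which is at most both $8u/3$ and $27u^2/2$. This gives (12).

Let $J\ge4$ and $s=1-2u$. The binomial theorem gives

$$
\kappa(u)=2^{2-J}\sum_{i\ge2,\ i\text{ even}}\binom Ji s^{i-1}.
$$

The coefficients sum to $\kappa_0=2-2^{2-J}\ge7/4$. The mean exponent under these weights is $J/\kappa_0-1$, which is at most $\alpha:=(J-1)/2$. By Jensen's inequality, $\kappa(u)\ge\frac74s^\alpha$.

The tangent to $s^\alpha$ at $s=1$, together with $n/J\le5/4$, gives

$$
8C(u)\le\Big\{\frac74(J-1)u-\frac12\Big\}_+\le\frac{49}{32}(J-1)^2u^2.
$$

So $C(u)\le(J-1)^2u^2/4$, which implies the second bound in (12).

The tangent at $s=1-1/\alpha$ gives

$$
s^\alpha\ge\Big(1-\frac1\alpha\Big)^{\alpha-1}\Big(2-\frac1\alpha\Big)\Big(1-\frac u{u_*}\Big)_+,\qquad u_*=\frac{2(J-2)}{(J-1)^2}.
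$$

The leading constant is at least $2/e$, because for $0<x<1$,

$$
\log\{(1-x)^{1/x-1}(1-x/2)\}=-1+\sum_{k\ge1}\frac{x^k}k\Big(\frac1{k+1}-\frac1{2^k}\Big)\ge-1.
$$

Since $7/(2e)>5/4$, we get $\kappa(u)\ge(n/J)(1-u/u_*)$. Therefore

$$
8C(u)\le\frac{(J+1)(J-1)^2}{2J(J-2)}\,u\le\frac{mu}2,
$$

where the last inequality is equivalent to $J^2-3J-1\ge0$. This implies the first bound in (12).

**Step 2: a bound on $D$.** Let $u_1=3/(4J+2)\le3/14$. The inequality $b(u_1)\le0$ is equivalent to $1-\omega_n(u_1)\le1/2-u_1/3$. Since $(n-1/2)u_1=3/4$,

$$
1-\omega_n(u_1)\le e^{-3/4}(1-u_1/2)+u_1^4\le\frac12-\frac{u_1}3.
$$

The last step holds because $(1/3-e^{-3/4}/2)u_1+u_1^4<0.023<1/2-e^{-3/4}$.

The function $b$ is convex and decreasing, with $b(0)=n/J$. Hence $b(u)_+\le(n/J)(1-u/u_1)_+$. Using $(2J+1)^2\ge4J(J+1)$,

$$
m\int_0^{1/2}D(u)\,du\le\frac{mn(J-1)u_1^2}{6J}\le\frac3{32}\cdot\frac{(J+2)(J-1)}{J^2}\le\frac{27}{256}.\tag{13}
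$$

**Step 3: $R(u)\ge0$ wherever $b(u)>0$.** Here $u<u_1$. Put $y=(J-2)u$, which is less than 1. Bernoulli's inequality gives

$$
\omega_n(u)=u(1-u)\sum_{i=0}^{J-1}\{(1-u)^i+u^i\}\ge u(1-u)\Big\{J-\binom J2u+1+u\Big\}=nu(1-u)\Big(1-\frac y2\Big).
$$

Consequently,

$$
\begin{aligned}
P(u)-D(u)&=2\omega_n(u)(1+y+u/J)-2nu(1-u)\\
&\ge nu(1-u)\{y(1-y)+(2-y)u/J\}\\
&\ge n(J-2+2/J)\,u^2(1-u)(1-y).
\end{aligned}
$$

Now $n(J-2+2/J)\ge(J-1)^2$, and $(1-u)(1-y)\ge1-(J-1)u_1=(J+5)/(4J+2)$. By (12), $P(u)-D(u)\ge C(u)$, so $R(u)\ge0$.

**Step 4: the integral of $P$.** Direct integration gives

$$
m\int_0^{2/m}P(u)\,du=2\Big(1-\frac2m\Big)^m-2\Big(\frac2m\Big)^m+\frac{10}{3m^2}+\frac4{3Jm^2}.
$$

For $J=3$ this exceeds $0.28$.

For $J\ge4$ we have $2(2/m)^m\le128/m^6\le4/(3Jm^2)$. Also $(1-2/m)^{m-1}=\exp\{-2n\,\text{artanh}(1/n)\}$ increases with $n$, so it is at least $(2/3)^5$. The expression is therefore at least

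$$
0.263\Big(1-\frac2m\Big)+\frac{10}{3m^2}\ge0.263-\frac{3(0.526)^2}{40}>0.24.
$$

In both cases,

$$
m\int_0^{2/m}P(u)\,du>0.24>\frac2{15}+\frac{27}{256}.\tag{14}
$$

**Step 5: the range $x\le2/m$.** Let $P_0(u)=P(u)-mu/15$. Then

$$
P_0''(u)=-2nJ\{(1-u)^{J-1}+u^{J-1}\}+4n/J.
$$

On $[0,2/m]$ we have $(1-u)^{J-1}\ge(J/m)^{J-1}\ge2/J^2$. Indeed, $(J/m)^{J-1}$ equals $9/25$ for $J=3$ and exceeds $e^{-2}>1/8$ for every $J$. So $P_0$ is concave there, and $P_0(0)=0$. Hence there is a point $u_2\in[0,2/m]$ with $P_0\ge0$ on $[0,u_2]$ and $P_0\le0$ on $(u_2,2/m]$.

On $[0,u_2]$ we have $R\ge0$. This follows from Step 3 where $b>0$, and from $R\ge P_0$ elsewhere. For $u_2\le x\le2/m$, (12)–(14) give

$$
\int_0^xR\ \ge\ \int_0^{2/m}P_0-\int_0^{1/2}D\ >\ 0.
$$

**Step 6: the range $u\ge2/m$.** Here $D(u)=0$ and $nu+(n/J)u(1-2u)\le mu$. Also $\omega_n(u)\ge1-(J/m)^J\ge1-(3/5)^3>3/4$. With $k=\lfloor mu\rfloor\ge2$, (12) gives

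$$
R(u)\ge\frac32+2(k-1)-\frac{16}{15}(k+1)>0.
$$

So the integral remains nonnegative for $x>2/m$. ∎
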